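# Error Floors for Polynomials of Futures Prices in the Valuation of Multiple Exercise Options

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study value function approximations based on polynomials of $m$ futures prices in a lognormal term structure model with $K$ factors and separable loadings. For almost all loadings that lie in a half space, these polynomials are dense if $m>2K$ and are not dense if $m<2K$, although $K$ futures prices already determine the state. We then consider at-the-money swing options in a mean reverting model with a flat initial curve and volatility scale $s$. For almost all mean reversion speeds and $K\le m<2K$, the best dual upper bound over all degrees and all weights has relative error $s^{3m/(2K-m)+o(1)}$ as $s\to0$. Least squares Monte Carlo applied to the value function, with exact regressions, attains this exponent. Hence neither approximate linear programming nor its surrogate relaxations can improve the exponent with these basis functions.

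## 1 Introduction

Energy swing and storage options are commonly valued by least squares Monte Carlo (LSM; Longstaff and Schwartz 2001, Tsitsiklis and Van Roy 2001). The resulting exercise policy gives a lower bound on the option value, and a dual upper bound certifies its quality (Meinshausen and Hambly 2004, Brown et al. 2010).

Nadarajah, Margot, and Secomandi (2012; see also 2017), henceforth NMS, speed up the estimation of dual bounds by orders of magnitude. They use a value function approximation (VFA) whose conditional expectations are explicit. Their first class of such VFAs consists of polynomials of futures prices. They fit the weights by regression (LSMV) or by approximate linear programming (ALP). They find that LSMV performs better, prove that it is a surrogate relaxation of ALP, and propose studying other surrogate relaxations.

We ask how far this approach can be improved by better weights, more samples, or a higher degree. The answer depends on the number $m$ of futures prices in the basis relative to the number $K$ of factors. Our results assume separable loadings that are *typical*: they lie in a half space and satisfy a Diophantine condition that holds almost everywhere.

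1. **A threshold at $2K$.** Polynomials are dense when $m>2K$. When $m<2K$, all their limits are smooth, so they cannot converge to a value function that has a kink. At $m=2K$, they are dense for almost all loadings if volatility is small enough.

2. **A sharp error floor.** For the swing options of §2.2 and $K\le m<2K$, the best polynomial dual bound has relative error $s^{3m/(2K-m)+o(1)}$, where $s$ scales volatility. LSMV with exact regressions attains this exponent. With three factors, the exponent is 3, 6, and 15 for three, four, and five futures, and there is no floor with seven.

3. **A separation between methods.** In the same setting, the LSMV value estimate and greedy policy, at high enough degree, have errors that are exponentially small in a power of $1/s$. The value estimate of any polynomial VFA that satisfies all the ALP constraints has an error of at least a power of $s$.

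Convergence analyses of LSM usually assume that the basis is complete (Clément et al. 2002, Yeo 2023). Glasserman and Yu (2004) and Gerhold (2011) study the sampling error of polynomial bases, whereas our floor persists without sampling error. Incompleteness of polynomials under a nondegenerate lognormal law, our case $m=K$, is classical (Heyde 1963; see Carron 2011 for several variables). Willems (2019) bounds and numerically examines the resulting bias for Asian options. Factor models with $m>K$ give degenerate lognormal laws, which this literature does not settle.

Our approximation problem is closely related to the completeness of Gaussian translates. In one dimension, the critical exponent two is known (Zalik 1978, Ascensi 2008), so we do not claim the qualitative threshold for $K=1$ as new. The same critical spacing arises for Fourier uniqueness pairs (Kulikov et al. 2023, and Adve 2023 in all dimensions). To our knowledge, the threshold for multifactor models, the matching estimates in degree and volatility, and the error floor for dual bounds are new. Appendix A credits the techniques that we borrow.

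We formulate the model in §2 and recall the bounding methods in §3. We analyze polynomial VFAs in §4, derive the valuation error bounds in §5, and conclude in §6. Appendix A contains the proofs.

## 2 Valuation MDP

We state the Markov decision problem (MDP) in §2.1 and specialize it to swing options in §2.2.

### 2.1 Model

The exercise dates are $0=T_0<\dots<T_{N-1}$. The forward curve may also include later maturities $T_j$, $j\ge N$. We use the term structure model (4)-(5) of NMS with separable loadings:
$$\frac{dF(t,T_j)}{F(t,T_j)}=s\sum_{k=1}^K\ell_{j,k}\,v_k(t)\,dW_k(t).$$
The $W_k$ are independent Brownian motions, the $v_k$ are positive continuous functions, and $s\in(0,1]$. Because the $v_k$ are arbitrary, $s\le1$ does not restrict the level of volatility. With $\ell_j:=(\ell_{j,k})_k$ and $X_i:=(\int_0^{T_i}v_k\,dW_k)_k$, the stage $i$ futures prices are
$$F_{i,j}=F_{0,j}\exp\Big(s\,\ell_j\cdot X_i-\tfrac{s^2}{2}\operatorname{Var}(\ell_j\cdot X_i)\Big).\tag{1}$$

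The endogenous state $x$ belongs to a finite set. An action $a$ in a finite set $\mathcal A_i(x)$ moves it to $x-a$ and earns a square integrable reward $r_i(a,X_i)$, which includes discounting. The value and continuation functions satisfy $V_N=0$ and
$$C_i(x,z)=\mathbb E[V_{i+1}(x,X_{i+1})\mid X_i=z],\qquad V_i(x,z)=\max_{a\in\mathcal A_i(x)}\{r_i(a,z)+C_i(x-a,z)\}.$$
We abbreviate this recursion as $V_i=\mathcal H_iV_{i+1}$ and write $V_0$ for the option value $V_0(x_0,0)$.

### 2.2 Energy Application

The *mean reverting model* has $T_j=j$, $\ell_{j,k}=\rho_k^{\,j}$, and $v_k(t)=\sigma_k\rho_k^{-t}$, where $\sigma_k>0$ and $\rho_k\in(0,1)$. Factor $k$ has mean reversion speed $-\log\rho_k$.

Our *swing instances* use this model with $F_{0,j}=1$, zero interest, and the NMS swing option with strikes equal to 1. There are $x_0=n$ rights, where $1\le n\le N-2$. At most one right can be used per stage, and using it earns
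$$Y_i:=|F_{i,i}-1|/s.$$
The swing quantity $1/s$ keeps $V_0$ between two positive constants for all $s$. Absolute and relative errors therefore have the same order.

## 3 Bounding the Option Value

A VFA is a family of square integrable functions $\hat V_i(x,\cdot)$, $1\le i\le N-1$, with $\hat V_N=0$. Let $\hat C_i(x,X_i):=\mathbb E[\hat V_{i+1}(x,X_{i+1})\mid X_i]$. A VFA provides three outputs:

- the value estimate $\hat V_0:=(\mathcal H_0\hat V_1)(x_0,0)$;
- the lower bound $\mathrm{LB}(\hat V)$, which is the value of the greedy policy that maximizes $r_i(a,X_i)+\hat C_i(x-a,X_i)$;
- the dual upper bound
$$\mathrm{UB}(\hat V):=\mathbb E\Big[\max_{a_0,\dots,a_{N-1}}\sum_{i=0}^{N-1}\big(r_i(a_i,X_i)-\hat V_{i+1}(x_{i+1},X_{i+1})+\hat C_i(x_{i+1},X_i)\big)\Big].\tag{2}$$

The maximum in (2) is taken path by path over feasible action sequences.

Fix $m\ge K$. Let $\mathcal P_{i,d}$ be the polynomials of total degree at most $d\ge1$ in $F_{i,i},\dots,F_{i,i+m-1}$. A *polynomial VFA* has $\hat V_i(x,\cdot)\in\mathcal P_{i,d}$ for all $i$ and $x$, with separate weights for each $x$.

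We analyze LSMV with exact regressions, that is, without sampling error. It sets $\hat V_i(x,\cdot)=\Pi_i(\mathcal H_i\hat V_{i+1})(x,\cdot)$, where $\Pi_i$ is the orthogonal projection onto $\mathcal P_{i,d}$ under the law of $X_i$.

A VFA is *ALP feasible* if $\hat V_i\ge\mathcal H_i\hat V_{i+1}$ almost surely for $1\le i\le N-1$. These are the unsampled versions of the constraints used by NMS.

## 4 Polynomial VFAs

In this section we study a single stage. Let $Z$ be standard normal in $\mathbb R^K$, with associated norms $\|\cdot\|_1$ and $\|\cdot\|_2$. For a $K\times m$ matrix $L$, define
$$\mathcal P_d:=\operatorname{span}\{e^{s(Lq)\cdot z}:\ q\in\mathbb Z_{\ge0}^m,\ q_1+\dots+q_m\le d\}.$$
Let $L_i:=(\ell_i,\dots,\ell_{i+m-1})$. By (1), a substitution $X_i=z_0+AZ$ turns $\mathcal P_{i,d}$ into $\mathcal P_d$ with $L=A^\top L_i$, whatever the value of $z_0$.

We call $L$ *typical* if it has rank $K$, its columns lie in an open half space bounded by a hyperplane through the origin, and for every $\epsilon>0$ there is $c>0$ such that
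$$|Lq|\ge c\,|q|^{1-m/K-\epsilon}\qquad\text{for all }q\in\mathbb Z^m\setminus\{0\}.\tag{3}$$
The half space condition holds whenever one factor moves all futures prices in the same direction. Left multiplication by an invertible matrix preserves typicality.

**Proposition 4.1.** *Almost every $K\times m$ matrix has rank $K$ and satisfies (3). In the mean reverting model, all the matrices $L_i$ are typical for almost every $(\rho_1,\dots,\rho_K)\in(0,1)^K$.*

For $m\ne2K$, define the *resolution*
$$\Omega:=\begin{cases}d^{\,m/(2K)},&m>2K,\\[2pt] \min\{d^{\,m/(2K)},\ s^{-m/(2K-m)}\},&m<2K.\end{cases}\tag{4}$$

Throughout, $c$ and $C$ denote positive constants that may change from line to line. They, and the constants implicit in $\lesssim$ and $\gtrsim$, do not depend on $d$, $s$, or the VFA. They may depend on the other data, including $\epsilon$ and $N$. Let $Q_J$ be the orthogonal projection onto the ordinary polynomials in $z$ of degree at most $J$.

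**Theorem 4.2.** *Let $L$ be typical, $m\ne2K$, and $\epsilon\in(0,1)$.*

*(a) With $J:=\lceil\Omega^{2-\epsilon}\rceil$, every $g$ orthogonal to $\mathcal P_d$ satisfies $\|Q_Jg\|_2\lesssim e^{-J}\|g\|_2$.*

*(b) For every bounded set $S$ and multi-index $\alpha$, every $p\in\mathcal P_d$ satisfies*
$$\sup_S|\partial^\alpha p|\lesssim\Omega^{(1+\epsilon)(|\alpha|+K)}\|p\|_1 .$$

A Hermite polynomial of degree $J$ oscillates at frequency about $\sqrt J$. Part (a) thus says that $\mathcal P_d$ captures frequencies up to about $\Omega$, and part (b) says that it reaches no further. When $m<2K$, the resolution stops growing at degree $s^{-2K/(2K-m)}$.

A count explains the threshold. About $(R/s)^m$ monomials have an exponent $sLq$ of norm at most $R$. Resolving all positions and frequencies up to $R$ takes about $R^{2K}$ functions. If $m<2K$, the first number falls behind the second at $R=s^{-m/(2K-m)}$.

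**Corollary 4.3.** *Let $\mathcal P_\infty:=\bigcup_d\mathcal P_d$.*

*(a) If $L$ is typical and $m<2K$, every function in the $L^1$ closure of $\mathcal P_\infty$ agrees almost everywhere with an infinitely differentiable function.*

*(b) If $L$ is typical and $m>2K$, then $\mathcal P_\infty$ is dense in $L^2$.*

*(c) If $m=2K$, then for almost every $L$ there is $s_0>0$ such that $\mathcal P_\infty$ is dense in $L^2$ for $s\le s_0$.*

Part (a) applies, for example, to the last stage value function of a swing option, and to that of a storage option with a positive withdrawal cost. Each has a kink and hence lies at a positive distance from $\mathcal P_\infty$.

Part (b) needs a condition on $L$. Suppose that one factor shifts the whole log forward curve in parallel, as in Schwartz and Smith (2000), so that the first row of $L$ is a constant $\ell\ne0$. Then $\sin(2\pi Z_1/(s\ell))$ is orthogonal to $\mathcal P_\infty$ for every $m$, by the classical lognormal argument (Heyde 1963).

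## 5 Error Bound Analysis

We now convert Theorem 4.2 into bounds on valuation errors.

**Assumptions.** In this section $m\ge K$, $m\ne2K$, the matrices $L_1,\dots,L_{N-1}$ are typical, and $\epsilon\in(0,1)$ is arbitrary. LSMV uses exact regressions.

**Analysis.** Theorem 5.1 is our lower bound. It requires the VFA to be polynomial at only one stage.

**Theorem 5.1.** *Consider a swing instance and a stage $j$ with $n+1\le j\le N-1$. Every VFA with $\hat V_j(0,\cdot),\hat V_j(1,\cdot)\in\mathcal P_{j,d}$ satisfies*
$$\mathrm{UB}(\hat V)-V_0\gtrsim\Omega^{-3-\epsilon}.$$
*If this VFA is also ALP feasible, then $\hat V_0-V_0\gtrsim\Omega^{-2-\epsilon}$.*

The first inequality does not depend on how the weights are obtained. It covers sampled LSMV, sampled ALP and its decomposition, every surrogate relaxation, and direct minimization of the dual bound (Desai et al. 2012). When $n\le N-3$, it persists even if the exact value function is used at the last stage.

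Theorem 5.2 applies to every contract of §2.1, including storage.

**Theorem 5.2.** *Suppose that the rewards have 2-norms bounded independently of $s$. Then LSMV satisfies*
$$|\hat V_0-V_0|+V_0-\mathrm{LB}(\hat V)\lesssim\exp(-\Omega^{2-\epsilon}).$$
*If $m>2K$, then also $\mathrm{UB}(\hat V)\to V_0$ as $d\to\infty$ for each fixed $s$.*

The value estimate and the greedy policy use a VFA only through its conditional expectation, which damps high frequency errors. The dual bound and the ALP constraints use the VFA itself. This difference accounts for the contrast between Theorems 5.1 and 5.2.

**Theorem 5.3.** *On a swing instance, LSMV satisfies*
$$\mathrm{UB}(\hat V)-V_0\lesssim\min\{\Omega^{-3/2+\epsilon},\ \Omega^{-3+\epsilon}+e^{-c/s}\}.$$
*In particular, if $m<2K$, then $\mathrm{UB}(\hat V)-V_0\lesssim\Omega^{-3+\epsilon}$ for all $d$ and $s$.*

For $m<2K$, the exponents in Theorems 5.1 and 5.3 therefore match at every degree. Corollary 5.4 removes the restriction on the degree.

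**Corollary 5.4.** *On a swing instance, let $\mathrm{Gap}(s)$ be the infimum of $\mathrm{UB}(\hat V)-V_0$ over the polynomial VFAs of all degrees. If $m>2K$, then $\mathrm{Gap}(s)=0$. If $m<2K$, then $\mathrm{Gap}(s)>0$ for every $s\in(0,1]$ and*
$$\mathrm{Gap}(s)=s^{\frac{3m}{2K-m}+o(1)}\qquad(s\to0).$$
*LSMV attains this exponent with any degree $d\ge s^{-2K/(2K-m)}$.*

## 6 Conclusions

Futures prices that are redundant as state variables can be essential as arguments of a polynomial VFA. For typical loadings, fewer than $2K$ of them leave an error floor in the dual bound on our swing instances, and more than $2K$ remove it. Below the threshold, LSMV already attains the best exponent. Improving that exponent requires more futures or other basis functions, such as the option prices that NMS also use.

Our results identify exponents for a fixed number of stages. We do not estimate the constants or the required sample sizes, so we do not claim that the floor explains the gaps that NMS observe at degree two. At $m=2K$ we prove only Corollary 4.3(c). For $m>2K$ and fixed $s$, our upper and lower rates for the dual bound do not match.

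## A Proofs

### A.1 Proofs for §4

Write $\mu:=m/K$. For $q\neq0$ and $L$ ranging over a bounded set,
$$\operatorname{vol}\{L:|Lq|\le\eta\}\le C(\eta/|q|)^K.\tag{5}$$

**Proof of Proposition 4.1.** With $\eta=|q|^{1-\mu-\epsilon}$, the right side of (5) is $C|q|^{-m-K\epsilon}$, which is summable. Almost every $L$ has rank $K$ and annihilates no nonzero integer vector. The Borel-Cantelli lemma gives the first claim.

In the mean reverting model, $L_i=\operatorname{diag}(\rho_k^i)L_0$ has positive entries. It has rank $K$ when the $\rho_k$ are distinct, which settles the case $m=K$.

For $m>K$ we use the theorem of Bernik (1981). It states that, for $1\le K\le D$, $\epsilon>0$, and almost every $\rho\in\mathbb R^K$, only finitely many integer polynomials $P$ of degree at most $D$ satisfy $\prod_k|P(\rho_k)|<H^{-D+K-1-\epsilon}$. Here $H$ is the largest absolute coefficient of $P$.

Take $D=m-1$. The entries of $L_0q$ are the values $P(\rho_k)$ of the polynomial with coefficient vector $q$. Taking $K$-th roots gives (3) for all but finitely many $q$. The exceptions affect only $c$, because the $\rho_k$ are almost surely transcendental. □

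Define
$$\Lambda_d:=\{sLq:\ q\in\mathbb Z^m_{\ge0},\ q_1+\dots+q_m\le d\},\qquad E_\lambda(z):=e^{\lambda\cdot z-|\lambda|^2/2},\qquad R:=\|L\|sd.$$
The functions $E_\lambda$, $\lambda\in\Lambda_d$, span $\mathcal P_d$, and $\Lambda_d\subset\{|\lambda|\le R\}$.

Let $\mathcal Y\subset\mathbb R^m$ be the ball with center $\frac d{2m}(1,\dots,1)$ and radius $\frac d{4m}$. The set $sL\mathcal Y\subset\{|\lambda|\le R\}$ contains a ball $\mathcal B_d$ of radius $c_0R$, where $c_0$ depends only on $L$. Call an integer $k\ge1$ *admissible for $d$* if every point of $\mathcal B_d$ is within $c_0R/(150k)$ of $\Lambda_d$. This property does not depend on $s$.

The next two lemmas adapt the approach to Schwarz lemmas for real point sets from transcendence theory (Masser 1978, Waldschmidt 1979, Moreau 1980). The classical polynomial inequalities that we use are in Borwein and Erdélyi (1995).

**Lemma A.1.** *If $L$ is typical and $\epsilon'\in(0,1)$, then $\lfloor d^{\mu-\epsilon'}\rfloor$ is admissible for all large $d$. If $m=2K$, then for almost every $L$ there is $c>0$ such that $\lfloor cd^2\rfloor$ is admissible for infinitely many $d$.*

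*Proof.* For $t\ge1$, the convex body $\mathcal K_t:=\{y:|y|\le t,\ |Ly|\le t^{1-\mu}\}$ has volume at least $ct^{m-K}t^{K(1-\mu)}=c$. Let $\nu(t)$ be its first minimum with respect to $\mathbb Z^m$.

By Minkowski's second theorem, the product of its successive minima is at most $2^m/\operatorname{vol}\mathcal K_t$. The last minimum is thus at most $C\nu(t)^{1-m}$. Rounding coordinates in a basis of integer vectors that attain the minima shows that
$$\text{every }y\in\mathbb R^m\text{ has some }q\in\mathbb Z^m\text{ with }y-q\in C\nu(t)^{1-m}\mathcal K_t.\tag{6}$$
If $y\in\mathcal Y$ and $|y-q|\le d/(4m)$, then $q\in[0,d/m]^m$, so $sLq\in\Lambda_d$.

For typical $L$, (3) gives $\nu(t)\ge ct^{-\zeta}$ for every $\zeta>0$. Take $t=d^{1-m\zeta}$. Then (6) gives $|y-q|=o(d)$ and $|L(y-q)|\le Cd^{1-\mu+O(\zeta)}$. A small $\zeta$ proves the first claim.

Now let $m=2K$. By (5), the matrices in a bounded set with $\nu(t)\le\eta$ have volume at most
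$$C\sum_{0<|q|\le\eta t}\Big(\frac{\eta}{t|q|}\Big)^K\le C\eta^{2K}.$$
By Fatou's lemma, the set on which $\nu(t)\to0$ along the integers is null. For every other $L$ of rank $K$, we have $\nu(t)\ge c$ for arbitrarily large $t$. For such $t$ and $d=\lceil Ct\rceil$, (6) gives $|y-q|\le d/(4m)$ and $|L(y-q)|\le C/d$. □

**Lemma A.2.** *There is $\theta\in(0,1)$, depending only on $L$, with the following property. If $k$ is admissible for $d$, $R\le\theta\sqrt k$, and $J\le\theta^2k$, then $\|Q_Jg\|_2\lesssim e^{-k}\|g\|_2$ for every $g\perp\mathcal P_d$.*

*Proof.* Let $\|g\|_2=1$, and let $g_\alpha$ be the coefficients of $g$ in the orthonormal Hermite basis. The function
$$\lambda\mapsto\mathbb E[g(Z)E_\lambda(Z)]=\sum_\alpha g_\alpha\lambda^\alpha/\sqrt{\alpha!}$$
vanishes on $\Lambda_d$. Let $T$ be its Taylor polynomial of degree $k$. By Cauchy-Schwarz and $R^2\le k$,
$$\max_{\Lambda_d}|T|\le\Big(\sum_{l>k}R^{2l}/l!\Big)^{1/2}\le(eR^2/k)^{k/2}.\tag{7}$$

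We claim that $\sup_{\mathcal B_d}|T|\le2\cdot6^k\max_{\Lambda_d}|T|$. To prove this, use coordinates $y$ in which $\mathcal B_d$ is the unit ball. Let $S(y):=T(y)(1-|y|^2)^k$, and let $|S|$ attain its maximum $M$ over this ball at $y_0$.

Chebyshev's growth inequality on lines through the origin gives $\sup_{|y|\le1}|T|\le4^k\sup_{|y|\le1/2}|T|$. Hence $M\ge(3/16)^k\sup_{|y|\le1}|T|$. Unless $T=0$, it follows that $1-|y_0|^2\ge3/16$, so $|y_0|<0.91$.

Bernstein's inequality on segments of half length $0.04$ gives $|\nabla S|\le75kM$ for $|y|\le0.95$. Some point of $\Lambda_d$ is within $1/(150k)$ of $y_0$, and at that point $|T|\ge|S|\ge M/2$. This proves the claim.

A univariate polynomial of degree $k$ that is bounded by 1 on $[-1,1]$ is bounded by $(2|w|+1)^k$ at $w\in\mathbb C$. Apply this fact in each variable on a cube inside $\mathcal B_d$. Then apply Cauchy's estimate on the polydisc of radius $R$ about the origin. With (7) and the claim, we obtain a constant $c_1\ge1$ such that
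$$|g_\alpha|\le\sqrt{\alpha!}\,R^{k-|\alpha|}(c_1/\sqrt k)^k\qquad(|\alpha|\le k).$$
Set $\theta:=e^{-2}/c_1$. For $|\alpha|\le\theta^2k$ we have $\sqrt{\alpha!}\le(\theta\sqrt k)^{|\alpha|}$, so $|g_\alpha|\le e^{-2k}$. There are at most $(k+1)^K$ such indices. □

**Proof of Theorem 4.2(a).** We may assume that $\Omega$ is large. Set
$$d':=\lfloor\Omega^{(2-\epsilon/4)/\mu}\rfloor\le d,\qquad k:=\lfloor (d')^{\mu-\epsilon'}\rfloor,$$
with $\epsilon'>0$ small. Then $k\ge\Omega^{2-\epsilon/2}$, so $J\le\theta^2k$. By Lemma A.1, $k$ is admissible for $d'$.

It remains to check that $(sd')^2/k\lesssim s^2(d')^{2-\mu+\epsilon'}$ tends to zero as $\Omega\to\infty$. If $\mu>2$, this holds for $\epsilon'<\mu-2$. If $\mu<2$, then (4) gives $s^2\le\Omega^{-2(2-\mu)/\mu}$. Hence
$$s^2(d')^{2-\mu+\epsilon'}\le\Omega^{(2\epsilon'-\epsilon(2-\mu)/4)/\mu},$$
which tends to zero for small $\epsilon'$. Apply Lemma A.2 to $\mathcal P_{d'}\subset\mathcal P_d$. □

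**Proof of Theorem 4.2(b).** We isolate the largest coefficient of $p$ with a band limited kernel, following Ingham (1936). Adve (2023) also adapts the width of such kernels to the local spacing. Deducing regularity from coefficient bounds goes back to Clarkson and Erdős (1943).

Let $p=\sum_{\lambda\in\Lambda_d}a_\lambda E_\lambda$ with $\|p\|_1=1$. Define
$$u(z):=p(z)e^{-|z|^2},\qquad A(\xi):=\sum_\lambda a_\lambda e^{-|\lambda|^2/4}e^{\mathrm i\xi\cdot\lambda}.$$
The Fourier transform of $u$ is $\hat u(\xi)=\pi^{K/2}e^{-|\xi|^2/4}A(\xi/2)$, and $|\hat u|\le\int|u|\le(2\pi)^{K/2}$. It suffices to find $\omega$ with $1\le\omega\lesssim\Omega^{1+\epsilon}$ such that
$$|\hat u(\xi)|\lesssim e^{-|\xi|^2/16}\qquad(|\xi|\ge\omega).\tag{8}$$
Indeed, Fourier inversion then gives $|\partial^\alpha u|\lesssim\omega^{|\alpha|+K}$, and Leibniz's rule applied to $p=e^{|z|^2}u$ finishes the proof.

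*Step 1: Two tools.* If $H$ is entire, then
$$\Big|\sum_\lambda a_\lambda H(\lambda)\Big|\le2^K\sup_{x,y\in\mathbb R^K}|H(x+\mathrm iy)|e^{-3|y|^2/8}.\tag{9}$$
To see this, assume that the supremum is finite. Let $Z'$ be an independent copy of $Z$ and set $g(x):=\mathbb EH(x+\mathrm iZ')$. Then $|g|$ is at most the right side of (9). Rotation invariance and the mean value property give $\mathbb E[g(Z)E_\lambda(Z)]=\mathbb EH(\lambda+Z+\mathrm iZ')=H(\lambda)$. The sum in (9) therefore equals $\mathbb E[pg]$, which proves (9).

Next, let $\Theta$ be a random vector with a smooth density supported in the unit ball, and let $\phi(w):=\mathbb Ee^{\mathrm i\Theta\cdot w}$. Then $\phi(0)=1$, $|\phi(x+\mathrm iy)|\le e^{|y|}$, and $|\phi(x)|\le C|x|^{-2K-1}$.

Call $S\subset\{|x|\ge\kappa\}$ *sparse* if it has at most $(5t^2)^K$ points of norm at most $\kappa t$ for every $t\ge1$. Summing over dyadic shells, we can fix $\kappa\ge1$ so large that
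$$\sum_{x\in S}|\phi(x)|\le1/2\qquad\text{for every sparse }S.\tag{10}$$

*Step 2: A bound in terms of the degree.* Fix a small $\epsilon'>0$. By (3), the points of $\Lambda_d$ are at least $R/D$ apart, where $D:=Cd^{\mu+\epsilon'}\ge1$. Hence $|\Lambda_d|\le(3D)^K$.

Let $b:=\kappa D/R$, and let $\lambda_0$ attain $M:=\max_\lambda|a_\lambda|e^{-|\lambda|^2/4}$. The points $b(\lambda-\lambda_0)$ are at least $\kappa$ apart, so those with $\lambda\ne\lambda_0$ form a sparse set. By (10),
$$M/2\le\big|\mathbb E[A(b\Theta)e^{-\mathrm ib\Theta\cdot\lambda_0}]\big|\le\sup_{|\xi|\le b}|A(\xi)|.\tag{11}$$

Choose $k=\lceil CD\rceil$ so that $|\Lambda_d|(\kappa D)^k/k!\le1/4$. For $l<k$, apply (9) to $H(w)=e^{-w\cdot w/4}(\xi\cdot w)^l$. The supremum in (9) is at most $|\xi|^l\sup_{t\geq 0}t^le^{-t^2/8}\le(2\sqrt k|\xi|)^l$. Expanding $e^{\mathrm i\xi\cdot\lambda}$ to order $k-1$, with remainder at most $(R|\xi|)^k/k!$, gives
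$$|A(\xi)|\le2^K\Sigma(|\xi|)+\frac M4\Big(\frac{|\xi|}b\Big)^k,\qquad \Sigma(t):=\sum_{l<k}\frac{(2\sqrt k\,t)^l}{l!}.\tag{12}$$
Combining (11) and (12) yields $M\le2^{K+2}\Sigma(b)$.

For $|\xi|\le b$, use (12) and $(|\xi|/b)^k\Sigma(b)\le\Sigma(|\xi|)$. For $|\xi|>b$, use $|A(\xi)|\le|\Lambda_d|M$ and $\Sigma(b)\le\Sigma(|\xi|)$. In both cases $|A(\xi)|\lesssim k^Ke^{2\sqrt k|\xi|}$. Thus $|\hat u(\xi)|\lesssim k^Ke^{\sqrt k|\xi|-|\xi|^2/4}$, and (8) holds with
$$\omega=8\sqrt k\lesssim d^{(\mu+\epsilon')/2}.$$

*Step 3: A bound for all degrees when $m<2K$.* Let $\tau:=\mu-1+\epsilon'\in(0,1)$ and $\omega:=Cs^{-(1+\tau)/(1-\tau)}$, with $C\ge8\kappa$ large. We claim that distinct points of $\Lambda_d$ satisfy
$$|\lambda-\lambda'|\ge8\kappa/(\omega+|\lambda|).\tag{13}$$
This is clear if $|\lambda-\lambda'|\ge1$. Otherwise, write $\lambda=sLq$ and $\lambda'=sLq'$. The half space condition gives $|q|\lesssim|Lq|$ for nonnegative $q$, so $|q-q'|\lesssim(1+|\lambda|)/s$. By (3),
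$$|\lambda-\lambda'|\ge cs^{1+\tau}(\omega+|\lambda|)^{-\tau}\ge cs^{1+\tau}\omega^{1-\tau}/(\omega+|\lambda|).$$
This proves (13).

Now let $\lambda_0$ attain $M:=\max_\lambda|a_\lambda|e^{-|\lambda|^2/8}$, and let $b:=(\omega+|\lambda_0|)/8\ge\kappa$. By (13), the points $b(\lambda-\lambda_0)$ with $\lambda\ne\lambda_0$ have norm at least $\kappa$. Those of norm at most $\kappa t$ have $\omega+|\lambda|\le8b(1+t)$, so they are at least $\kappa/(1+t)$ apart. Their number is at most $(1+2t(1+t))^K\le(5t^2)^K$ for $t\ge1$. These points therefore form a sparse set.

Take
$$H(w):=\exp\Big(-\frac{w\cdot w+(w-\lambda_0)\cdot(w-\lambda_0)}8\Big)\,\phi\big(b(w-\lambda_0)\big).$$
By (10), $|\sum_\lambda a_\lambda H(\lambda)|\ge M/2$. We also have
$$|x|^2+|x-\lambda_0|^2\ge\frac{|\lambda_0|^2}2,\qquad b|y|\le\frac{|y|^2}8+2b^2,\qquad 2b^2\le\frac{\omega^2+|\lambda_0|^2}{16}.$$
Hence $|H(x+\mathrm iy)|\le\exp(\omega^2/16+3|y|^2/8)$, and (9) gives $M\le2^{K+1}e^{\omega^2/16}$.

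By (13), at most $(1+t(\omega+t))^K$ points of $\Lambda_d$ have norm at most $t$. Therefore
$$|A(\xi)|\le M\sum_\lambda e^{-|\lambda|^2/8}\lesssim\omega^Ke^{\omega^2/16},$$
which implies (8).

For $m>2K$, use the $\omega$ of Step 2. For $m<2K$, use the smaller of the values from Steps 2 and 3. In both cases $\omega\lesssim\Omega^{1+\epsilon}$ when $\epsilon'$ is small. □

**Proof of Corollary 4.3.** In case (a), $\Omega$ is bounded in $d$. By Theorem 4.2(b), an $L^1$ Cauchy sequence in $\mathcal P_\infty$ converges locally uniformly together with all its derivatives.

In case (b), $\Omega\to\infty$ as $d\to\infty$. By Theorem 4.2(a), all Hermite coefficients of a function orthogonal to $\mathcal P_\infty$ vanish.

In case (c), the same conclusion follows from Lemmas A.1 and A.2 with $k=\lfloor cd^2\rfloor$, because $\|L\|sd\le\theta\sqrt k$ for small $s$ and large $d$. □

### A.2 Proofs for §5

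Define the errors $e_i:=V_i-\hat V_i$ and $\bar e_i:=C_i-\hat C_i$, and the regret
$$\gamma_i(x,a,z):=V_i(x,z)-r_i(a,z)-C_i(x-a,z)\ge0.$$
We often omit the argument $z$ or $X_i$. Telescoping (2) gives
$$\mathrm{UB}(\hat V)-V_0=\mathbb E\Big[\max_{a_0,\dots,a_{N-1}}\sum_{i=0}^{N-1}\big(e_{i+1}(x_{i+1})-\bar e_i(x_{i+1})-\gamma_i(x_i,a_i)\big)\Big].\tag{14}$$
The $i$-th summand has mean zero if $x_i$ is known at stage $i$ and $a_i$ is the optimal action at that state.

**Facts about swing instances.** Let $\rho:=\rho_1$, let $\mathbf u$ be the first coordinate vector, and let $\partial$ be the derivative in direction $\mathbf u$. Put $\psi_i:=(F_{i,i}-1)/s$, so that $Y_i=|\psi_i|$ and $\partial\psi_i=\rho^i(1+s\psi_i)$. The function $\psi_i$ extends continuously to $s=0$ as $\ell_i\cdot z$. It and each of its derivatives are bounded by $Ce^{C|z|}$.

Consider the functions $f$ such that, on each ball $\{|z|\le t\}$ with $t\ge1$, we have $|f|\le Ce^{Ct}$ and $f+Ce^{Ct}|z|^2$ is convex. This class contains $\pm\psi_i$. It is closed under sums, maxima, and Gaussian convolutions, so it contains every $V_i(x,\cdot)$ and $C_i(x,\cdot)$. The interior estimates for convex functions give, for these functions,
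$$\operatorname*{ess\,sup}_{|z|\le t}|\nabla f|+|D^2f|(\{|z|\le t\})\le Ce^{Ct},\tag{15}$$
where $|D^2f|$ is the total variation of the Hessian measure.

Following Meinshausen and Hambly (2004), we use marginal values. Let $M_i(x):=C_i(x)-C_i(x-1)$ for $x\ge1$ and $M_i(0):=\infty$. We fix the optimal policy that exercises exactly when $Y_i>M_i(x)$. The other action has regret $|Y_i-M_i(x)|$.

If $M_i$ is nonincreasing in $x$, the Bellman equation gives
$$V_i(x)-V_i(x-1)=\min\{M_i(x-1),\max\{Y_i,M_i(x)\}\}.\tag{16}$$
The right side is nonincreasing in $x$, and $M_{i-1}(x)$ is its conditional expectation. Since $M_{N-1}(x)=0$ for $x\ge1$, monotonicity and (16) hold at all stages. Finally, let $\Gamma_i:=Y_i-M_i(1)$.

**Lemma A.3.** *There are a ball $\mathcal B$ and a constant $c>0$, both independent of $s$, such that the following hold.*

*(i) For $1\le i\le N-2$ and $0<\eta\le c$, both sets $\{z\in\mathcal B:0<\pm\Gamma_i(z)\le\eta\}$ have volume at least $c\eta$.*

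*(ii) For $n+1\le j\le N-1$ and Borel $S\subset\mathcal B$, the optimal policy satisfies $\mathbb P(x_{j-1}=1,\ X_{j-1}\in S)\ge c\operatorname{vol}S$.*

*(iii) For $1\le j\le N-1$, there is $z^*\in\mathcal B$ such that $V_j(1,\cdot)=\varphi+\chi^+$ on the ball $\mathcal B'$ of radius $c$ about $z^*$. Here $\chi(z^*)=0$ and $\partial\chi\ge c$ on $\mathcal B'$. The derivatives of $\varphi$ and $\chi$ of each order are bounded on $\mathcal B'$ independently of $s$.*

*Proof.* (i) Let $w_i:=\operatorname{Var}(\ell_i\cdot X_i)$. We have $M_i(1,z)\ge\mathbb E[Y_{i+1}\mid X_i=z]$. The right side is positive and continuous in $(s,z)\in[0,1]\times\mathbb R^K$, so $M_i(1)\ge c$ on bounded sets. At the point $t_0\mathbf u$, where $t_0:=sw_i/(2\rho^i)$, we have $\psi_i=0$ and hence $\Gamma_i\le-c$.

Now let $X_i=t\mathbf u$ with $t>0$, and set $\beta:=\exp(s\rho^{i+1}t)$. For $l>i$ we can write $F_{l,l}=e^{s\rho^lt}G_l$ with $\mathbb E|G_l-1|\le Cs$. Hence
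$$M_i(1)\le\mathbb E\big[\max_{l>i}Y_l\mid X_i=t\mathbf u\big]\le(\beta-1)/s+C\beta.$$
On the other hand, $e^y\ge1+y$ gives
$$\psi_i\ge(\beta-1)/s+\beta\big((\rho^i-\rho^{i+1})t-w_i/2\big).$$
Thus $\Gamma_i\ge\psi_i-M_i(1)\ge1$ at $t_1\mathbf u$, for some $t_1>t_0$ independent of $s$.

Choose $\mathcal B$ to contain a unit neighborhood of all the segments $[0,t_1]\mathbf u$. By (15), $\Gamma_i$ is Lipschitz on $\mathcal B$ uniformly in $s$. On every line parallel to $\mathbf u$ and within a fixed small distance of the axis, $\Gamma_i$ takes values below $-c$ and above $c$ inside $\mathcal B$. It therefore spends length at least $c\eta$ in each of the two bands. Fubini's theorem gives (i).

(ii) The optimal policy does not exercise at stage 0, because $Y_0=0$. Suppose that $\Gamma_i>0$ for $1\le i\le n-1$ and $\Gamma_i<0$ for $n\le i\le j-2$. Since $M_i(x)\le M_i(1)$, it follows that $x_{j-1}=1$. The density of $(X_1,\dots,X_{j-1})$ is bounded below on $\mathcal B^{j-1}$, so (ii) follows from (i).

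(iii) For $j=N-1$, take $\varphi=-\psi_j$, $\chi=2\psi_j$, and the zero of $\psi_j$ on the first axis as $z^*$. Enlarge $\mathcal B$ if needed.

For $j\le N-2$, take $\varphi=M_j(1)$ and $\chi=\psi_j-M_j(1)$. The derivative bounds hold because $M_j(1)$ is a Gaussian convolution of a function bounded by $Ce^{C|z|}$. The proof of (i) provides a zero $z^*$ of $\chi$ between $t_0\mathbf u$ and $t_1\mathbf u$. There $\psi_j=M_j(1)\ge c$, so $V_j(1)=\varphi+\chi^+$ on a neighborhood of fixed size.

It remains to bound $\partial\chi$. We have $\partial Y_l\le\rho^l(1+sY_l)$ almost everywhere. Backward induction using $V_l(1)=\max\{Y_l,M_l(1)\}$ gives $\partial M_j(1)\le\rho^{j+1}(1+sM_j(1))$. Hence $\partial\chi(z^*)\ge\rho^j-\rho^{j+1}$. The bound on second derivatives extends a positive lower bound to a ball of fixed radius. □

Let $\mathbb E_z$ denote expectation over $X_j$ given $X_{j-1}=z$. For $z\in\mathcal B$, the corresponding density is at least $c$ on $\mathcal B'$.

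**Lemma A.4.** *There are $c_2,c_3\in(0,1)$ such that, with $h:=c_2\Omega^{-1-2\epsilon}$, the following holds. If $p\in\mathcal P_{j,d}$ and $\mathbb E_z|V_j(1)-p|\le1$ for some $z\in\mathcal B$, then*
$$\operatorname{vol}\{y\in\mathcal B':|V_j(1,y)-p(y)|\ge c_3h\}\ge c_3h.$$

*Proof.* Fix an integer $r\ge2$ with $(1+2\epsilon)(r-1)\ge(1+\epsilon)(r+K)$. Let $\Delta^r$ be the $r$-th forward difference with step $h\mathbf u$. We have $\mathbb E_z|p|\le C$. Theorem 4.2(b), applied under $\mathbb E_z$, gives on $\mathcal B'$
$$|\Delta^rp|\le Ch^r\Omega^{(1+\epsilon)(r+K)}\le Cc_2h.$$

Consider the points $y$ in the ball concentric with $\mathcal B'$, of half its radius, such that $\chi(y+t\mathbf u)=0$ for some $t\in[h/2,h]$. For small $c_2$, Lemma A.3(iii) shows that they have volume at least $ch$.

For such $y$, the function $V_j(1)$ equals $\varphi+\chi$ at $y+lh\mathbf u$ for $l=1,\dots,r$. At $y$ itself, it exceeds $\varphi+\chi$ by $|\chi(y)|\ge ch$. Hence $|\Delta^rV_j(1,y)|\ge ch-Ch^r$.

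For small $c_2$, it follows that $|\Delta^r(V_j(1)-p)(y)|\ge ch$. Therefore $|V_j(1)-p|\ge2^{-r}ch$ at one of the points $y+lh\mathbf u$, $0\le l\le r$. One value of $l$ serves at least a fraction $1/(r+1)$ of these $y$. □

**Proof of Theorem 5.1.** Let $p:=\hat V_j(1)-\hat V_j(0)$, $f:=V_j(1)-p=e_j(1)-e_j(0)$, and $\Gamma:=\Gamma_{j-1}$.

In (14), follow the optimal policy with one exception: if $x_{j-1}=1$, choose the stage $j-1$ action to maximize its summand, with knowledge of $X_j$. All the other summands still have mean zero. By Lemma A.3(ii),
$$\mathrm{UB}(\hat V)-V_0\gtrsim\int_{\mathcal B}G(z)\,dz,\qquad G(z):=\mathbb E_z\big[\big(\operatorname{sgn}\Gamma(z)\,(f-\mathbb E_zf)-|\Gamma(z)|\big)^+\big].\tag{17}$$

Let $\eta:=\vartheta h$ for a small constant $\vartheta>0$. We claim that $G>\eta h$ throughout at least one of the two bands $\{z\in\mathcal B:0<\pm\Gamma(z)\le\eta\}$.

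Suppose not. Choose a point $z_\pm$ in each band with $G(z_\pm)\le\eta h$, and let $b_\pm:=\mathbb E_{z_\pm}f$. Then
$$\mathbb E_{z_+}(f-b_+-\eta)^+\le\eta h,\qquad \mathbb E_{z_-}(b_--f-\eta)^+\le\eta h.\tag{18}$$
Because $f-b_\pm$ has mean zero under $\mathbb E_{z_\pm}$, (18) gives $\mathbb E_{z_\pm}|f-b_\pm|\le4\eta$. Both densities are bounded below on $\mathcal B'$, so $|b_+-b_-|\le C\eta$. Using (18) again,
$$\int_{\mathcal B'}(|f-b_+|-C\eta)^+\,dy\le C\vartheta h^2,$$
with constants independent of $\vartheta$. Lemma A.4, applied to $p+b_+$, bounds this integral below by $(c_3-C\vartheta)c_3h^2$. For small $\vartheta$ this is a contradiction, which proves the claim.

The claim, (17), and Lemma A.3(i) give $\mathrm{UB}(\hat V)-V_0\gtrsim\eta^2h\gtrsim\Omega^{-3-6\epsilon}$.

Now let $\hat V$ be ALP feasible. Backward induction gives $\hat V_i\ge V_i$ almost surely. Applying the constraints along the optimal policy gives
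$$\hat V_0-V_0\ge\mathbb E[(\hat V_j-V_j)(x_j,X_j)].$$
By Lemma A.3(i)-(ii), with probability at least $c$ we have $x_{j-1}=1$, $X_{j-1}\in\mathcal B$, and $\Gamma(X_{j-1})<0$. On this event $x_j=1$. By Lemma A.4, $\mathbb E_z|\hat V_j(1)-V_j(1)|\gtrsim h^2$ for $z\in\mathcal B$. Hence $\hat V_0-V_0\gtrsim\Omega^{-2-4\epsilon}$.

Replacing $\epsilon$ by $\epsilon/6$ gives both statements. □

**Proof of Theorem 5.2.** Let $J:=\lceil\Omega^{2-\epsilon}\rceil$, and standardize the coordinates of each $X_i$. For LSMV,
$$e_i(x)=(I-\Pi_i)V_i(x)+\Pi_i(\mathcal H_iV_{i+1}-\mathcal H_i\hat V_{i+1})(x).\tag{19}$$
The second term has 2-norm at most $\sum_{x'}\|\bar e_i(x')\|_2$.

Let $g$ denote the first term. The coordinates of $X$ are independent, and each has correlation at most some $\varrho<1$ between consecutive stages. By Mehler's formula, conditioning on $X_{i-1}$ contracts the Hermite component of degree $l$ by a factor at most $\varrho^l$. Theorem 4.2(a) then gives
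$$\|\mathbb E[g\mid X_{i-1}]\|_2\le\|Q_Jg\|_2+\varrho^J\|g\|_2\lesssim e^{-cJ}.$$
Since $\bar e_{N-1}=0$, backward induction yields
$$\|\bar e_i(x)\|_2\lesssim e^{-cJ},\qquad\|e_i(x)\|_2\le\|(I-\Pi_i)V_i(x)\|_2+Ce^{-cJ}.\tag{20}$$

We have $|\hat V_0-V_0|\le\max_x|\bar e_0(x)|$. A greedy action has regret at most $2\max_x|\bar e_i(x)|$, and $V_0-\mathrm{LB}(\hat V)$ is the expected sum of these regrets. The first claim follows from (20) applied with $\epsilon/2$.

If $m>2K$, Corollary 4.3(b) and (20) show that all the errors tend to zero in 2-norm. The second claim follows from (14). □

**Proof of Theorem 5.3.** Keep $J$ as above.

*Step 1: The regression error.* Let $V:=V_i(x,\cdot)$ in standardized coordinates, with Hermite coefficients $V_\alpha$. Let $S$ and $T$ be independent centered normal vectors with covariances $(1-\frac1{2J})I$ and $\frac1{2J}I$. Then $S+T$ and $S-T$ are standard normal with correlation $1-1/J$. By Mehler's formula,
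$$\mathbb E|\nabla V(S+T)-\nabla V(S-T)|^2=2\sum_{\alpha\ne0}|\alpha|\big(1-(1-1/J)^{|\alpha|-1}\big)V_\alpha^2\ge J\|(I-Q_J)V\|_2^2.$$
The two bounds in (15) give
$$\int_{|z|\le t}|\nabla V(z+y)-\nabla V(z-y)|^2\,dz\le C|y|e^{C(t+|y|)}.$$
Summing over unit shells against the density of $S$ bounds the expectation above by $C\,\mathbb E[|T|e^{C|T|}]\lesssim J^{-1/2}$. Hence $\|(I-Q_J)V\|_2\lesssim J^{-3/4}$.

Taking adjoints in Theorem 4.2(a) gives $\|(I-\Pi_i)Q_J\|\lesssim e^{-J}$. With (20), we obtain
$$\|e_i(x)\|_2\lesssim J^{-3/4}.\tag{21}$$
By (14), $\mathrm{UB}(\hat V)-V_0\lesssim J^{-3/4}$.

*Step 2: A quadratic bound.* Margin conditions are known to improve the bias of dual bounds (Belomestny et al. 2013). Here we verify such a condition directly. We may assume that $s$ is small, since otherwise $e^{-c/s}\gtrsim1$.

Let $S_i:=2\sum_{l>i}\max_x|e_l(x,X_l)|$, so that $S_{N-1}=0$. In (14), subtract the sum along the optimal policy, which has mean zero. Classifying action sequences by their first deviation from that policy gives
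$$\mathrm{UB}(\hat V)-V_0\le\mathbb E(S_0-M_0(n))^++\sum_{i=1}^{N-2}\sum_{x=1}^n\mathbb E\big(S_i-|Y_i-M_i(x)|\big)^++Ce^{-cJ}.\tag{22}$$

By (16) and Jensen's inequality, $M_0(n)\ge\mathbb E\min\{Y_1,\dots,Y_n\}$. This expectation is positive and continuous in $s\in[0,1]$, so $M_0(n)\ge c$. The first term of (22) is thus at most $C\,\mathbb ES_0^2$.

For $1\le i\le N-2$, backward induction using (16) gives
$$|\partial M_i(x,z)|\le\mathbb E\big[\max_{l>i}\rho^lF_{l,l}\mid X_i=z\big].$$
As $s\to0$, this bound tends to $\rho^{i+1}$ and $\partial\psi_i$ tends to $\rho^i$, uniformly on $|z|\le s^{-1/2}$.

For small $s$, each line parallel to $\mathbf u$ therefore meets this ball in at most two intervals on which $Y_i-M_i(x)$ is monotone with absolute slope at least $c$. On these intervals, the set $\{|Y_i-M_i(x)|\le\eta\}$ has length at most $C\eta$ for every $\eta>0$.

Condition on $X_{i+1},\dots,X_{N-1}$ and on the last $K-1$ coordinates of $X_i$. Then $S_i$ is known, and the first coordinate of $X_i$ is normal with a fixed positive variance. Taking $\eta=S_i$ shows that the event $|X_i|\le s^{-1/2}$ contributes at most $C\,\mathbb ES_i^2$ to the corresponding term of (22). By Cauchy-Schwarz, its complement contributes at most $Ce^{-c/s}$.

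With (21), we obtain $\mathrm{UB}(\hat V)-V_0\lesssim J^{-3/2}+e^{-c/s}$. Decreasing $\epsilon$ in Steps 1 and 2 gives the stated inequality. If $m<2K$, then $\Omega\le s^{-m/(2K-m)}$, so $e^{-c/s}\lesssim\Omega^{-3}$. □

**Proof of Corollary 5.4.** The case $m>2K$ follows from Theorem 5.2. If $m<2K$, then $\Omega\le s^{-m/(2K-m)}$ for all $d$, with equality when $d\ge s^{-2K/(2K-m)}$. Apply Theorems 5.1 and 5.3 with arbitrarily small $\epsilon$. □
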